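# An elementary proof of the deconvolution rate for associated data with compactly supported noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy and Phuong studied a ridge estimator of the marginal density of a strictly stationary associated sequence with summable covariances, observed under independent i.i.d. noise. For a known compactly supported noise density and a target density of Sobolev smoothness $\alpha>\frac12$, they bounded the mean integrated squared error by a multiple of $(\ln n/\ln\ln n)^{-2\alpha}$, using a minimum modulus theorem for entire functions. We prove this result under the same assumptions with one application of Lagrange's interpolation formula and no complex analysis. Short proofs of their two other convergence theorems are included.

*Keywords:* density deconvolution; associated process; compactly supported noise; Lagrange interpolation

*MSC 2020:* 62G07, 62G20, 41A05

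## 1. Introduction

Let $Y_1,\dots,Y_n$ be observations from the additive model

$$Y_j=X_j+\varepsilon_j,\qquad j\in\mathbb N,\tag{1.1}$$

subject to the following conditions:

- (A1) The sequence $\{X_j\}$ is strictly stationary, and its marginal density $f_X\in L^2(\mathbb R)$ is unknown.
- (A2) The noises $\varepsilon_j$ are i.i.d., and their density $f_\varepsilon$ is known.
- (A3) The sequence $\{\varepsilon_j\}$ is independent of $\{X_j\}$.

The task is to recover $f_X$. Fourier methods do this by dividing by the characteristic function $\varphi_\varepsilon$ of the noise, so their accuracy depends on where $\varphi_\varepsilon$ is small.

For independent data and a zero-free $\varphi_\varepsilon$ of polynomial or exponential decay, optimal rates were found by Fan [5]. Hall and Meister [6] introduced a ridge method which allows zeros, and Masry [9] treated associated data with a zero-free $\varphi_\varepsilon$. Thuy and Phuong [12] allowed both association and zeros. Their main result, Theorem 3.7 in [12], gives the rate $(\ln n/\ln\ln n)^{-2\alpha}$ for every compactly supported noise density, when $\{X_j\}$ is associated with summable covariances and $f_X$ has Sobolev smoothness $\alpha>\frac12$.

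The difficult step is to bound the measure of the set $\{|t|\le R:|\varphi_\varepsilon(t)|\le\varrho\}$. In [12], as in the earlier work of Trong and Tuyen [13], $\varphi_\varepsilon$ is continued to the complex plane and a minimum modulus theorem resting on Cartan's lemma is applied (Levin [8], Section 11.3, Theorem 4). The radius $R$ is defined by a transcendental equation, whose solution must then be estimated. We know of no other earlier proof of the theorem.

The present paper replaces this step by a short argument on the real line. If the set were large, it would contain $N$ well-separated points. When $N$ is a suitable multiple of $R$, interpolation at these points would give $\varphi_\varepsilon(0)<1$, which is impossible. The resulting bound is crude, but the powers of $N$ it loses affect only the constant in the rate. The whole proof of the main theorem consists of this argument (Lemma 4.1), a bias–variance bound (Proposition 3.1) and an explicit choice of $N$. Apart from Parseval's identity, the only result it quotes is Lagrange's formula with remainder.

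Interpolation at separated points of a sublevel set is a known device. It appears in Kleinbock and Margulis [7], Proposition 3.2, for polynomials, and in Carbery, Christ and Wright [2] for functions with a large derivative. For related inequalities with a remainder term, see Nazarov, Sodin and Volberg [10], Yomdin [14] and, for band-limited functions, [15], Appendix A. Our contribution is to show that this device, applied at the origin, yields the full deconvolution rate. The bias–variance decomposition follows [12]. In it, the covariance inequality that [12] quotes from Birkel [1] is replaced by a direct monotonicity argument, whose idea is due to Newman [11].

Section 2 recalls the estimator, Section 3 states the results, and Section 4 contains the proofs. Since the estimator is unchanged, we refer to [12] for numerical experiments.

## 2. The estimator

We first fix the notation. The characteristic functions of $X_1$ and $\varepsilon_1$ are $\varphi_X$ and $\varphi_\varepsilon$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, and $\lambda$ is the Lebesgue measure. For complex random variables, $\operatorname{Cov}(U,V):=\mathbb E(U\overline V)-\mathbb EU\,\overline{\mathbb EV}$ and $\operatorname{Var}(U):=\operatorname{Cov}(U,U)$. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, with $C$ independent of $n$. We write $a_n\asymp b_n$ if also $b_n\lesssim a_n$.

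For parameters $\delta>0$ and $a>\frac32$, put

$$D_\delta(t):=\max\{|\varphi_\varepsilon(t)|^2;\ \delta|t|^a\}.$$

This function is continuous, and it is positive everywhere because $\varphi_\varepsilon(0)=1$. Define

$$\widehat\varphi_Y(t):=\frac1n\sum_{j=1}^ne^{itY_j},\qquad 
\widetilde\varphi_X(t):=\frac{\varphi_\varepsilon(-t)\widehat\varphi_Y(t)}{D_\delta(t)},\qquad 
\widehat\varphi_X(t):=\frac{\widetilde\varphi_X(t)}{\max\{|\widetilde\varphi_X(t)|;1\}}.$$

Then $|\widehat\varphi_X(t)|\le\min\{1;\delta^{-1}|t|^{-a}\}$, so $\widehat\varphi_X\in L^1(\mathbb R)\cap L^2(\mathbb R)$. The estimator of [12], a variant of that of [6], is

$$\hat f_{X;n,\delta,a}(x):=\frac1{2\pi}\int_{-\infty}^{\infty}\widehat\varphi_X(t)e^{-itx}\,dt.$$

## 3. Convergence results

Following Esary, Proschan and Walkup [4], we call $\{X_j\}$ *associated* if

$$\operatorname{Cov}\big(F(X_1,\dots,X_m),G(X_1,\dots,X_m)\big)\ge0$$

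for every $m$ and all coordinatewise nondecreasing $F,G\colon\mathbb R^m\to\mathbb R$ for which this covariance exists. We keep the labels of the assumptions in [12].

- (A4) The zeros of $\varphi_\varepsilon$ form a set of Lebesgue measure zero.
- (A5) The sequence $\{X_j\}$ is associated, and $S:=\sum_{j=2}^\infty\operatorname{Cov}(X_1,X_j)<\infty$.

The covariances in (A5) are understood to exist, but $\operatorname{Var}(X_1)$ need not be finite. All the theorems below start from the same risk bound.

**Proposition 3.1.** *Assume (A1)–(A3) and (A5), and let $\delta>0$, $a>\frac32$. Put $A_\delta:=\{t\in\mathbb R:|\varphi_\varepsilon(t)|^2<\delta|t|^a\}$. Then*

$$2\pi\,\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\le B_\delta+\frac{V_\delta}{n},\tag{3.1}$$

*where*

$$B_\delta:=\int_{A_\delta}|\varphi_X(t)|^2\,dt,\qquad 
V_\delta:=\int_{-\infty}^\infty\frac{|\varphi_\varepsilon(t)|^2\,(1+4St^2|\varphi_\varepsilon(t)|^2)}{D_\delta(t)^2}\,dt.$$

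*Moreover, $V_\delta\le K\delta^{-2}$ for $0<\delta\le1$, with a finite constant $K$ independent of $\delta$ and $n$.*

A first consequence is consistency.

**Theorem 3.2** ([12], Theorem 3.5). *Assume (A1)–(A5), and let $a>\frac32$. If $\delta\to0$ and $n\delta^2\to\infty$ as $n\to\infty$, then $\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\to0$.*

To obtain a rate, we add a smoothness condition on the target and a support condition on the noise.

- (A6) For some $\alpha>\frac12$ and $L>0$, we have $\int_{-\infty}^\infty|\varphi_X(t)|^2(1+t^2)^\alpha\,dt\le L$.
- (A7) For some $M>0$, the density $f_\varepsilon$ vanishes outside $[-M,M]$.

The following is the main theorem.

**Theorem 3.3** ([12], Theorem 3.7). *Assume (A1)–(A3) and (A5)–(A7). Let $a>\frac32$ and $\delta=n^{-l}$, where $0<l<\frac12$. Then*

$$\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\lesssim\Big(\frac{\ln n}{\ln\ln n}\Big)^{-2\alpha}.$$

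For completeness, we also treat ordinary smooth and supersmooth noise.

- (A8) For some $c_1,c_2,\beta>0$ and all $t$, we have $c_1(1+|t|)^{-\beta}\le|\varphi_\varepsilon(t)|\le c_2(1+|t|)^{-\beta}$.
- (A9) For some $k_1,k_2,d,\gamma>0$ and all $t$, we have $k_1e^{-d|t|^\gamma}\le|\varphi_\varepsilon(t)|\le k_2e^{-d|t|^\gamma}$.

**Theorem 3.4** ([12], Theorem 3.8). *Assume (A1)–(A3), (A5) and (A6), and let $a>\frac32$.*

(a) *Under (A8), put $b:=\max\{\beta;1\}$ and $\delta=n^{-(a+2\beta)/(2\alpha+2b+1)}$. Then*

$$\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\lesssim n^{-2\alpha/(2\alpha+2b+1)}.$$

(b) *Under (A9), put $s_n:=\ln n-(\ln\ln n)^2$ and $\delta=k_1^2(s_n/(2d))^{-a/\gamma}e^{-s_n}$. Then*

$$\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\lesssim(\ln n)^{-2\alpha/\gamma}.$$

## 4. Proofs

*Proof of Proposition 3.1.* Fix $t$ and $j\ne k$, and let $g(x)$ be $\cos tx$ or $\sin tx$. Both functions $g_\pm(x):=|t|x\pm g(x)$ are nondecreasing, so association gives

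$$\begin{aligned}
0&\le\operatorname{Cov}(g_+(X_j),g_-(X_k))+\operatorname{Cov}(g_-(X_j),g_+(X_k))\\
&=2t^2\operatorname{Cov}(X_j,X_k)-2\operatorname{Cov}(g(X_j),g(X_k)).
\end{aligned}$$

Using (A2) and (A3), and adding the inequalities for the cosine and the sine, we get

$$\Re\operatorname{Cov}(e^{itY_j},e^{itY_k})=|\varphi_\varepsilon(t)|^2\,\Re\operatorname{Cov}(e^{itX_j},e^{itX_k})\le2t^2|\varphi_\varepsilon(t)|^2\operatorname{Cov}(X_j,X_k).$$

The covariances $\operatorname{Cov}(X_j,X_k)$ are nonnegative, so by stationarity their sum over $1\le j\ne k\le n$ is at most $2nS$. Since $\operatorname{Var}(e^{itY_j})\le1$, it follows that

$$\operatorname{Var}(\widehat\varphi_Y(t))\le\frac{1+4St^2|\varphi_\varepsilon(t)|^2}{n}.\tag{4.1}$$

Now $\widehat\varphi_X(t)$ is the projection of $\widetilde\varphi_X(t)$ onto the closed unit disc, which contains $\varphi_X(t)$. Hence

$$\mathbb E|\widehat\varphi_X(t)-\varphi_X(t)|^2\le\mathbb E|\widetilde\varphi_X(t)-\varphi_X(t)|^2
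=\Big(1-\frac{|\varphi_\varepsilon(t)|^2}{D_\delta(t)}\Big)^2|\varphi_X(t)|^2+\frac{|\varphi_\varepsilon(t)|^2}{D_\delta(t)^2}\operatorname{Var}(\widehat\varphi_Y(t)),$$

where we used $\mathbb E\widehat\varphi_Y=\varphi_X\varphi_\varepsilon$. The expression in parentheses lies in $[0,1]$ and vanishes outside $A_\delta$. Integration in $t$, together with (4.1) and Parseval's identity, yields (3.1).

Finally, for $\delta\le1$ we have $D_\delta\ge\delta D_1$. Thus $V_\delta\le K\delta^{-2}$ with $K:=\int_{-\infty}^\infty(1+4St^2)D_1(t)^{-2}\,dt$. This integral is finite because $D_1$ is continuous and positive, $D_1(t)\ge|t|^a$ and $a>\frac32$. $\square$

*Proof of Theorem 3.2.* By (A4), the indicator of $A_\delta$ tends to zero almost everywhere as $\delta\to0$. Since $\varphi_X\in L^2(\mathbb R)$, dominated convergence gives $B_\delta\to0$. Also, $V_\delta/n\le K/(n\delta^2)\to0$. The claim follows from (3.1). $\square$

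For Theorem 3.3 we use Lagrange's formula with remainder, a consequence of Rolle's theorem (see Davis [3], Theorem 3.1.1). It states that if $u\colon\mathbb R\to\mathbb R$ is $N$ times continuously differentiable and $t_1,\dots,t_N\in\mathbb R$ are distinct, then for some $\xi\in\mathbb R$,

$$u(0)=\sum_{j=1}^Nu(t_j)\prod_{k\ne j}\frac{t_k}{t_k-t_j}+\frac{u^{(N)}(\xi)}{N!}\prod_{j=1}^N(-t_j).\tag{4.2}$$

**Lemma 4.1.** *Assume (A7). Let $N\ge1$ be an integer, $R:=N/(6M)$ and $\varrho>0$. Then the set $E:=\{|t|\le R:|\varphi_\varepsilon(t)|\le\varrho\}$ satisfies*

$$\lambda(E)\le4NR\,\varrho^{1/N}.$$

*Proof.* Put $h:=2R\varrho^{1/N}$ and suppose that $\lambda(E)>2Nh$. Then $N<R/h$, because $\lambda(E)\le2R$. Choose points $t_1,\dots,t_N\in E$, one after another, at mutual distances at least $h$. This is possible since each chosen point excludes only an interval of length $2h$.

The function $u(t):=\Re\varphi_\varepsilon(t)=\mathbb E\cos(t\varepsilon_1)$ satisfies $u(0)=1$, $|u(t_j)|\le\varrho$ and $|u^{(N)}|\le\mathbb E|\varepsilon_1|^N\le M^N$. Therefore (4.2) and the inequality $N!\ge(N/e)^N$ give

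$$1\le N\varrho\Big(\frac Rh\Big)^{N-1}+\frac{(MR)^N}{N!}\le\varrho\Big(\frac Rh\Big)^N+\Big(\frac e6\Big)^N=\Big(\frac12\Big)^N+\Big(\frac e6\Big)^N<1,$$

a contradiction. $\square$

*Proof of Theorem 3.3.* Take

$$N:=\Big\lfloor\frac{l\ln n}{(4\alpha+4)\ln\ln n}\Big\rfloor,\qquad R:=\frac N{6M},\qquad\varrho:=(\delta R^a)^{1/2},$$

with $n$ so large that $1\le N\le\ln n$. The part of $A_\delta$ in $[-R,R]$ lies in the set $E$ of Lemma 4.1. We use $|\varphi_X|\le1$ on this part and (A6) outside $[-R,R]$ to obtain

$$B_\delta\le4NR\,\varrho^{1/N}+LR^{-2\alpha}.$$

The factor $R^{a/(2N)}$ is bounded in $N$, so the choice of $N$ gives

$$\varrho^{1/N}=R^{a/(2N)}e^{-l\ln n/(2N)}\lesssim(\ln n)^{-2\alpha-2}\le N^{-2\alpha-2}.$$

Thus $B_\delta\lesssim N^{-2\alpha}$, and Proposition 3.1 yields

$$\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\lesssim N^{-2\alpha}+n^{2l-1}\lesssim\Big(\frac{\ln n}{\ln\ln n}\Big)^{-2\alpha}.\qquad\square$$

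**Remark 4.2.** Assumption (A7) was used only through the single moment bound $\mathbb E|\varepsilon_1|^N\le M^N$. Suppose instead that $\mathbb E|\varepsilon_1|^N\le(MN^\theta)^N$ for all $N\ge1$ and some $\theta\in[0,1)$, and keep the other hypotheses of Theorem 3.3. Then Lemma 4.1 holds with $R:=N^{1-\theta}/(6M)$. With this $R$ and the same $N$, the last proof gives $B_\delta\lesssim N^{-2\alpha}+N^{-2\alpha(1-\theta)}$, and hence the rate $(\ln n/\ln\ln n)^{-2\alpha(1-\theta)}$.

*Proof of Theorem 3.4.* Put $w(s):=c_1(1+s)^{-\beta}$ in case (a) and $w(s):=k_1e^{-ds^\gamma}$ in case (b). In both cases $w$ is decreasing, and $w(|t|)\le|\varphi_\varepsilon(t)|\le Cw(|t|)$ for some $C\ge1$. Let $T>0$ be the solution of $\delta T^a=w(T)^2$, and put $m(t):=\max\{1;|t|/T\}^{-a}$.

For $|t|\le T$ we have $|\varphi_\varepsilon(t)|^2\ge w(T)^2\ge\delta|t|^a$. Hence $A_\delta\subset\{|t|>T\}$, and $B_\delta\le LT^{-2\alpha}$ by (A6). Considering $|t|\le T$ and $|t|>T$ separately, we also get

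$$\frac1{D_\delta(t)}\le\frac{m(t)}{w(T)^2},\qquad\frac{|\varphi_\varepsilon(t)|^2}{D_\delta(t)}\le C^2m(t).$$

Since $a>\frac32$, the substitution $t=Ts$ shows that

$$V_\delta\le\int_{-\infty}^\infty\Big(\frac{C^2}{w(T)^2}+4SC^4t^2\Big)m(t)^2\,dt\lesssim\frac T{w(T)^2}+T^3.$$

By (3.1),

$$\mathbb E\|\hat f_{X;n,\delta,a}-f_X\|^2\lesssim T^{-2\alpha}+\frac T{nw(T)^2}+\frac{T^3}n.\tag{4.3}$$

(a) Here $T\asymp\delta^{-1/(a+2\beta)}=n^{1/(2\alpha+2b+1)}$. The last two terms of (4.3) are $\lesssim T^{2b+1}/n\asymp T^{-2\alpha}$, which gives the stated rate.

(b) Here $T=(s_n/(2d))^{1/\gamma}\asymp(\ln n)^{1/\gamma}$ and $nw(T)^2=k_1^2e^{(\ln\ln n)^2}$. The last two terms of (4.3) decay faster than every negative power of $\ln n$, so the bound is of order $(\ln n)^{-2\alpha/\gamma}$. $\square$
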